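# Extra Aggregation in Hierarchical Split Federated Learning: Exact Slowdown and Schedule Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical split federated learning (HSFL) spreads a model over $M$ tiers and aggregates each tier at its own interval. Its known convergence bound improves whenever a tier is aggregated more often or a cut is made shallower. We ask whether the algorithm itself behaves this way, and answer the question for quadratic losses with a common minimizer. Both changes can slow training, even when communication is free. For nested intervals, the worst slowdown factors are exactly $C_{M-2}$ and $C_{M-1}$, respectively, where $C_0=1$ and $C_{j+1}=\max_{x>0}(1+1/x)(1-e^{-C_jx})$. These constants increase to $2$. With time-varying intervals, the slowdown is unbounded already for three tiers. The analysis rests on a formula that gives the relaxation time of every instance with nested intervals within a factor of two, for any number of tiers. We also give a semidefinite program whose rounded solution halves the error within a constant factor of the latency of the best schedule.

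## I. Introduction

Split federated learning (SFL) [2] lets resource-limited devices train a large model by moving its upper layers to a server. Lin *et al.* [1] extended it to a hierarchy of devices, edge servers and a cloud. In their HSFL framework, model splitting (MS) assigns layers to tiers, and model aggregation (MA) averages the copies in tier $m$ every $I_m$ rounds. Their convergence bound and experiments suggest two design principles.

- **Impact of MA:** Shortening an interval reduces the number of training rounds needed.
- **Impact of MS:** Moving layers to a higher tier, where they are synchronized more often, improves convergence.

On this view, latency is the only reason to limit synchronization. A monotone upper bound, however, does not show that the algorithm is monotone. We therefore ask: *on a fixed learning problem, can additional synchronization slow HSFL, and by how much?*

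This question compares two runs on the same data, so even tight worst-case rates would not settle it. We need two-sided estimates for each instance, and they must not lose a constant factor at every tier. We obtain them for quadratic losses with a common minimizer. Our contributions are as follows.

- We give a variational formula that determines the relaxation time of every instance within the sharp factor $C_{M-1}<2$ when the intervals are nested. For arbitrary constant intervals, it determines the halving time within a factor $O(M^2)$.
- We find the exact worst-case slowdown caused by shorter nested intervals and by shallower cuts, for every $M$. Shorter intervals can hurt if and only if $M\ge3$.
- We show that inserting aggregations at irregular times can slow a three-tier system by an arbitrarily large factor.
- We compute power-of-two intervals whose latency for halving the error is within a factor of $16$ of the best schedule of any form.

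Sec. II reviews related work, and Sec. III describes the framework. Sec. IV contains the convergence results. Secs. V and VI formulate and solve the scheduling problem. Sec. VII gives numerical illustrations, and Sec. VIII concludes. Proofs are in the Appendix.

## II. Related Work

MA with several intervals has been analyzed for hierarchical SGD [5] and for layer-wise aggregation [6]. MS has been optimized through convergence bounds in two-tier systems [3], in HSFL [1], and with cuts that change online [4]. These bounds do not determine which of two configurations is faster on a given instance.

The closest instance-wise result is due to Charles and Konečný [7]. They identify the surrogate loss that federated averaging minimizes on quadratics, using a polynomial in each client's Hessian. In HSFL, taking powers alternates with projections that do not commute with the Hessian, so this description no longer applies. Our formula penalizes disagreement between copies. The link between such penalties and local training is due to Hanzely and Richtárik [8], who study one level of randomized averaging. For Glauber dynamics, Peres and Winkler [9] and Holroyd [10] studied the analogous question of whether extra updates can delay mixing.

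Our proofs borrow four ideas:

- the variational form of the parallel sum of matrices [11];
- fractional linear bounds on iterated generating functions, as used by Agresti for branching processes [12];
- the choice of a time of small dissipation, as in Sakai's theorem on quasi-periodic projections [13];
- rotation by many nearby projections, as in the constructions of Paszkiewicz, Kopecká and Müller [14], [15].

To our knowledge, the estimate uniform in $M$ and the slowdown results are new.

## III. HSFL Framework

### A. System Model

There are $N$ clients and $M\ge2$ tiers. The model is $w=[w_1;\dots;w_M]$, with sub-model $w_m$ placed in tier $m$. The computing entities of each tier partition the clients. These partitions become weakly coarser as $m$ grows, and tier $M$ has one entity.

A *state* is a tuple $u=(u_n)_{n\le N}$ of models in which clients served by the same tier-$m$ entity have the same $m$-th block. States form a space $\mathcal S$ with inner product $\langle u,v\rangle=\frac1N\sum_n u_n^{\top}v_n$. A *consensus* state is one in which all $u_n$ agree.

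Let $P$ replace every $u_n$ by the average model. For $m<M$, let $Q_m$ extract the deviation of block $m$ from its average. These are mutually orthogonal projections, and
$$P+Q_1+\dots+Q_{M-1}=\mathrm{Id}.$$

### B. Training Procedure

Training starts from consensus. Each round has the two stages of [1].

*Split training.* Every client's model takes a gradient step of size $\gamma$. Each entity then averages the sub-models that it hosts, which is the orthogonal projection onto $\mathcal S$.

*Sub-model aggregation.* For every tier $m$ scheduled in this round, the state is multiplied by $\mathrm{Id}-Q_m$.

With constant intervals $\mathbf I=(I_1,\dots,I_{M-1})$, tier $m$ is aggregated at the multiples of $I_m$. Put $I_M=1$ and $I_{\max}=\max_m I_m$. The intervals are *nested* if $I_{m+1}$ divides $I_m$ for all $m$. The pair $(140,20)$ used in [1] is an example.

## IV. Convergence Analysis of the HSFL Framework

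**Assumption 1** (Quadratic losses with a common minimizer). *The local losses are $f_n(w)=\frac12(w-w^*)^{\top}H_n(w-w^*)$, where $0\preceq H_n\preceq\beta\,\mathrm{Id}$ and not all $H_n$ vanish. The learning rate satisfies $0<\gamma\le1/\beta$.*

This covers interpolating least squares, and the linearization of HSFL at a common minimizer of smooth losses. No similarity between the $H_n$ is assumed. Gradients are exact except in Corollary 1, which uses the following assumption.

**Assumption 2** (Mini-batches). *Each mini-batch loss has the same form, with a random Hessian between $0$ and $\beta\,\mathrm{Id}$ whose mean is $H_n$. Different rounds are independent.*

Let $u^t$ be the state after round $t$, with $w^*$ subtracted from every model. Define the self-adjoint operator $H$ on $\mathcal S$ by
$$\langle u,Hu\rangle=\frac1N\sum_nu_n^{\top}H_nu_n .$$
Split training multiplies the error by $\mathrm{Id}-\gamma H$. Consensus directions in the common kernel of the $H_n$ are never updated. We remove them, and from now on $\mathcal S$ denotes their orthogonal complement, which all our operators preserve.

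Suppose that a schedule has period $T$ and aggregates all tiers at the end of each period. Let $\rho$ be the spectral radius of the period map on consensus states. The *relaxation time* is
$$\tau=\frac{T}{1-\rho}.$$
The slowest error mode shrinks by a factor $e$ per $T/\ln(1/\rho)$ rounds, and this number lies between $\tau-T$ and $\tau$.

We compare $\tau$ with the quantity $\hat\tau$ defined by
$$
\mathcal E(y)=\gamma\langle y,Hy\rangle+\sum_{m<M}\frac{\|Q_my\|^2}{I_m-1},\qquad
\lambda=\min_{\|Py\|=1}\mathcal E(y),\qquad
\hat\tau=I_{\max}-1+\frac1\lambda. \tag{1}
$$
Throughout, $\|z\|^2/0$ means $0$ if $z=0$ and $+\infty$ otherwise. Note that $0<\lambda\le1$. Finally, put $\varphi_k(z)=1-(1-z)^k$ and
$$
C_0=1,\qquad C_{j+1}=\max_{x>0}\Big(1+\frac1x\Big)\big(1-e^{-C_jx}\big). \tag{2}
$$

**Lemma 1.** *The maxima in (2) are attained, and $C_j$ increases strictly to $2$. For real $k\ge1$ and $z\in[0,1]$,*
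$$
\frac{kz}{1+(k-1)z}\le\varphi_k(z)\le C_{j+1}\frac{kz}{C_j+(k-1)z}. \tag{3}
$$

*Proof.* See Appendix A.

**Theorem 1.** *For every instance and all nested intervals,*
$$\hat\tau/C_{M-1}\le\tau\le\hat\tau .$$
*The same holds if the intervals become nested after relabeling the tiers below the top.*

*Proof.* See Appendix B.

Both constants are sharp. We have $\tau=\hat\tau$ when all intervals equal one, and Theorem 2(b) shows that $C_{M-1}$ cannot be lowered.

**Corollary 1.** *Suppose that Assumption 2 holds, the intervals are nested, and $I_1$ divides $R$. Then*
$$
\Big(1-\frac{I_1}{\tau}\Big)^{2R/I_1}\le\max_{\|u^0\|=1}\mathbb E\|u^R\|^2\le e^{-R/(2\tau)}\le e^{-R/(2\hat\tau)} .
$$

*Proof.* See Appendix C.

**Insight 1:** Aggregating tier $m$ every $I_m$ rounds acts like a penalty of weight $1/(I_m-1)$ on its disagreement. Training is slow when the aggregated model can be wrong while lightly penalized disagreement lets every client fit its data.

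We can now answer the main question. The suprema below range over all $M$-tier instances and all pairs of configurations of the stated kind.

**Theorem 2.** *Let $\tau$ be the relaxation time for nested intervals $\mathbf I$, and let $\tau'$ be the relaxation time after a change.*

*(a) If $\mathbf I$ is replaced by nested intervals $\mathbf I'$ with $I'_m\le I_m$ for all $m$, then*
$$\sup\tau'/\tau=C_{M-2}.$$

*(b) If the cuts are made shallower, so that every parameter stays in its tier or moves up, then*
$$\sup\tau'/\tau=C_{M-1}.$$

*Both suprema are approached with two clients and a strongly convex global loss. The bound $C_{M-1}$ also holds when both changes are made together.*

*Proof.* See Appendices D and E.

**Insight 2:** The MA principle is exact for two tiers and fails for three. The MS principle fails already for two. In the extremal examples, synchronizing one block confines the remaining blocks to a direction in which both gradient steps and aggregations remove little error. With nested intervals, this never doubles the relaxation time.

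The next two results drop the nesting condition. For constant intervals, let $t_{1/2}$ be the least $t\ge I_{\max}$ such that $\|u^t\|\le\frac12\|u^0\|$ for every consensus $u^0$.

**Theorem 3.** *For all positive integers $I_1,\dots,I_{M-1}$,*
$$\hat\tau/9\le t_{1/2}\le960M^2\hat\tau .$$
*In particular, shortening constant intervals increases $t_{1/2}$ by a factor of at most $O(M^2)$.*

*Proof.* See Appendix F.

**Theorem 4.** *Start from a schedule that aggregates every tier once every $T$ rounds, and insert further aggregations at the same positions in each period. For $M=2$, this never increases $\tau$. For $M=3$, there are two-client instances and periods $T$ for which inserting aggregations of tier $2$ increases $\tau$ by an arbitrarily large factor.*

*Proof.* See Appendix G.

**Insight 3:** The framework of [1] allows an interval to change after each aggregation. Under that freedom, more aggregation gives no guarantee of comparable speed. We do not claim that the controller of [1] selects the harmful schedules.

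## V. Problem Formulation

Theorem 4 raises the opposite question of whether irregular timing can greatly reduce latency. Fix the cuts. As in [1], let $T_S>0$ be the latency of one round of split training, and let $T_{m,A}\ge0$ be the latency of aggregating tier $m$.

Consider any schedule of $R$ rounds that ends by aggregating all tiers. Let $\nu_m$ be its number of tier-$m$ aggregations. We study
$$
\mathcal P:\quad\min\ RT_S+\sum_{m<M}\nu_mT_{m,A}
\quad\text{s.t.}\quad\|u^R\|\le\tfrac12\|u^0\|\ \text{ for every consensus }u^0 .
$$
The minimum is over $R$ and all choices of aggregation times.

## VI. Solution Approach

We replace $\mathcal P$ by a semidefinite program in $M$ real variables:
$$
\mathcal P':\quad\min\ RT_S+\sum_{m<M}\nu_mT_{m,A}
\quad\text{s.t.}\quad R\gamma H+\sum_{m<M}\nu_mQ_m\succeq P,\quad 1\le\nu_m\le R .
$$

**Proposition 1.** *Let $(R,\nu)$ solve $\mathcal P'$, with value $V$. Every feasible schedule for $\mathcal P$ has latency at least $V/4$. Let $I_m$ be the largest power of two not exceeding $R/\nu_m$. Running these intervals for $I_{\max}\lceil R/I_{\max}\rceil$ rounds is feasible for $\mathcal P$ and has latency at most $4V$.*

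*Proof.* See Appendix H.

**Insight 4:** Irregular timing can lose an unbounded factor, but in $\mathcal P$ it gains at most a factor of $16$ over constant power-of-two intervals. For a model with $L$ layers, solving $\mathcal P'$ for each of the $O(L^{M-1})$ choices of cuts gives the same guarantee for joint MS and MA. This computation requires the Hessians.

## VII. Numerical Illustration

Evaluating (2) gives the following worst-case slowdowns.

| Number of tiers | $2$ | $3$ | $4$ | $M\to\infty$ |
|---|---|---|---|---|
| Shorter nested intervals | $1$ | $1.298$ | $1.455$ | $2$ |
| Shallower cuts | $1.298$ | $1.455$ | $1.553$ | $2$ |

The extremal instances use widely separated scales, but a slowdown occurs already with period three. In the reduced system of Appendix E, let $e$ be the first coordinate, and put the next two coordinates in tiers 1 and 2. Take
$$
\mathrm{Id}-B=\begin{pmatrix}0.5&0.3&-0.05\\0.3&0.5&0.3\\-0.05&0.3&0.5\end{pmatrix},
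$$
whose eigenvalues are $0.05$, $0.55$ and $0.9$. One period multiplies $e$ by $0.25475$ when $\mathbf I=(3,3)$, and by $0.26$ when $\mathbf I=(3,1)$. On the resulting two-client instance, tripling the aggregation frequency of tier 2 multiplies $\tau$ by $0.74525/0.74>1$.

## VIII. Conclusions

Additional synchronization can slow HSFL. For nested intervals we determined the worst slowdown exactly and showed that it stays below two. It remains bounded in terms of $M$ for all constant intervals, and it is unbounded for time-varying intervals.

These results concern quadratic losses with a common minimizer. They do not address the bias that arises without a common minimizer, or global non-convex dynamics. We also leave open the optimal dependence on $M$ in Theorem 3.

## Appendix

### A. Proof of Lemma 1

For $1\le C<2$, let $\psi_C(x)=(1+1/x)(1-e^{-Cx})$. Near zero, $\psi_C(x)=C+C(1-C/2)x+O(x^2)$, and $\psi_C(x)\to1$ at infinity. Hence its maximum $\Psi(C)$ is attained and exceeds $C$. Also,
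$$\psi_C(x)\le\psi_2(x)=\frac{2(1+1/x)}{1+\coth x}<2,$$
so $\Psi(C)<2$. Since $0\le\partial_C\psi_C(x)=(1+x)e^{-Cx}\le1$, the map $\Psi$ is continuous. It has no fixed point in $[1,2)$, and therefore $C_j\uparrow2$.

By continuity, it suffices to prove (3) for $0<z<1$. The left inequality is equivalent to $(1-z)^{k-1}(1+(k-1)z)\le1$, which follows from $1+v\le e^v$.

For the right inequality, write $(1-z)^k=e^{-h}$ and $t=1/k$. We must show that
$$
\Big(\frac{C_jt}{1-e^{-ht}}+1-t\Big)(1-e^{-h})\le C_{j+1}.
$$
For fixed $h$, the left side is convex in $t$, because $v/(1-e^{-v})=\frac v2+\frac v2\coth\frac v2$ is convex. At $t=1$ it equals $C_j$. As $t\downarrow0$ it tends to $\psi_{C_j}(h/C_j)$. Both values are at most $C_{j+1}$. ∎

### B. Proof of Theorem 1

For $D\succeq0$, $a>0$ and $b\ge0$, diagonalizing $D$ gives
$$
\langle x,D(a+bD)^{-1}x\rangle=\min_y\Big\{\frac{\langle y,Dy\rangle}{a}+\frac{\|x-y\|^2}{b}\Big\}. \tag{4}
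$$
For a nonnegative quadratic form $q$, define
$$(\mathcal T_bq)(x)=\min_y\{q(y)+\|x-y\|^2/b\},$$
where $y$ ranges over the domain of $q$. This operation is monotone in $q$.

Let $\Pi_m=P+\sum_{i<m}Q_i$, with range $\mathcal S_m$, and let $k_m=I_m/I_{m+1}$. Define $D_m$ on $\mathcal S_m$ by
$$
D_M=\gamma H,\qquad D_m=\Pi_m\,\varphi_{k_m}(D_{m+1})\,\Pi_m .
$$
By induction, $0\preceq D_m\preceq\mathrm{Id}$, and $\mathrm{Id}-D_m$ is the effect of $I_m$ rounds with the aggregations of tiers $m,\dots,M-1$. In particular, the period map is $\mathrm{Id}-D_1$. Writing $q_m(x)=\langle x,D_mx\rangle/I_m$, we get
$$1/\tau=\min_{\|x\|=1}q_1(x).$$

Apply (3) to the eigenvalues of $D_{m+1}$, divide by $I_m$, and use (4). For every $j$, this gives on $\mathcal S_m$
$$
\mathcal T_{I_m-I_{m+1}}q_{m+1}\ \le\ q_m\ \le\ C_{j+1}\,\mathcal T_{I_m-I_{m+1}}(q_{m+1}/C_j). \tag{5}
$$
Set $r_M=q_M$, and let $r_m$ be the restriction of $\mathcal T_{I_m-I_{m+1}}r_{m+1}$ to $\mathcal S_m$. Downward induction in (5) yields
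$$r_m\le q_m\le C_{M-m}r_m .$$

We claim that
$$
r_m(x)=\min_{y\in\mathcal S}\Big\{\gamma\langle y,Hy\rangle+\sum_{i=m}^{M-1}\frac{\|Q_iy\|^2}{I_i-1}+\frac{\|x-\Pi_my\|^2}{I_m-1}\Big\}. \tag{6}
$$
This holds for $m=M$. The induction step uses
$$
\min_{x'}\Big\{\frac{\|x-x'\|^2}{b}+\frac{\|x'-z\|^2}{b'}\Big\}=\frac{\|x-z\|^2}{b+b'}
$$
with $z=\Pi_{m+1}y$, together with $\|x-\Pi_{m+1}y\|^2=\|x-\Pi_my\|^2+\|Q_my\|^2$ for $x\in\mathcal S_m$.

By (6), $r_1$ is obtained by applying $\mathcal T_{I_1-1}$ to the form $x\mapsto\min_{Py=x}\mathcal E(y)$. That form has least eigenvalue $\lambda$. By (4), the least eigenvalue of $r_1$ is $\lambda/(1+(I_1-1)\lambda)=1/\hat\tau$, which proves the bounds.

We used only that $P$ and the $Q_m$ are orthogonal projections summing to the identity, so the tiers may be relabeled. ∎

### C. Proof of Corollary 1

Each gradient step or aggregation has the form $u^+=(\mathrm{Id}-\tilde D)u$, where $0\preceq\tilde D\preceq\mathrm{Id}$ and $\tilde D$ is independent of $u$. Put $D=\mathbb E\tilde D$ and $\bar u=\mathbb Eu$. The mean follows the exact-gradient recursion, and
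$$u^+-\bar u^+=(\mathrm{Id}-\tilde D)(u-\bar u)-(\tilde D-D)\bar u .$$
The two terms are uncorrelated, since $u-\bar u$ is centered and independent of $\tilde D$. As $\mathbb E\tilde D^2\preceq D$, the variance increases by at most
$$\langle\bar u,(D-D^2)\bar u\rangle\le\tfrac12\big(\|\bar u\|^2-\|\bar u^+\|^2\big).$$
Summing over one period gives
$$\mathbb E\|u^{I_1}\|^2\le\tfrac12\big(\|u^0\|^2+\|\mathbb Eu^{I_1}\|^2\big)\le\frac{1+\rho}{2}\|u^0\|^2=\Big(1-\frac{I_1}{2\tau}\Big)\|u^0\|^2 .$$
Conditioning at the start of each period proves the upper bound. For the lower bound, start at a top eigenvector of the period map and use $\mathbb E\|u^R\|^2\ge\|\mathbb Eu^R\|^2$. ∎

### D. Proof of Theorem 2: Upper Bounds

*Part (b) and the combined change.* Moving parameters up can only shrink $\mathcal S$. On the smaller space, $\langle y,Hy\rangle$ is unchanged, and the penalty on each coordinate's disagreement does not decrease. Shorter intervals also raise the penalties and do not increase $I_{\max}$. Hence
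$$\tau'\le\hat\tau'\le\hat\tau\le C_{M-1}\tau .$$

*Part (a).* For $M=2$, the claim holds because $\varphi_k(z)/k$ is nonincreasing in $k$. For $M\ge3$, we first show that two consecutive levels can be merged at the cost of a single factor $C_1$.

**Claim.** Let $0\preceq B\preceq\mathrm{Id}$, and let $\Pi$ be an orthogonal projection. Let $k,\kappa\ge1$ be real, $K=k\kappa$, and $D'=\Pi B\Pi$. On the range of $\Pi$,
$$
\varphi_k\big(\Pi\varphi_\kappa(B)\Pi\big)\preceq C_1KD'\big(1+(K-1)D'\big)^{-1}. \tag{7}
$$

The case $K=1$ is immediate, so let $K>1$. Put $F_k(s)=1/\varphi_k(1/s)$ for $s\ge1$. With $1-1/s=e^{-h}$,
$$F_k'(s)=k\Big(\frac{\sinh(h/2)}{\sinh(kh/2)}\Big)^2 .$$
Thus $F_k$ is convex and $F_k'\le1/k$. Since $F_k(s)\ge s/k$, every tangent line at a point $s>1$ has positive slope and nonnegative intercept.

By (3), the line $s\mapsto(s+K-1)/(C_1K)$ lies below $F_K$. The derivative $F_K'$ takes every value in $(0,1/K)$. Hence the tangent of $F_K$ at some $s_0>1$ is parallel to this line and lies on or above it.

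Since $F_K=F_k\circ F_\kappa$, this tangent is the composition of the tangent $a_1s+b_1$ of $F_\kappa$ at $s_0$ and the tangent $a_2s+b_2$ of $F_k$ at $F_\kappa(s_0)$. With $g_i(z)=z/(a_i+b_iz)$, we obtain on $[0,1]$
$$
\varphi_\kappa\le g_1,\qquad\varphi_k\le g_2,\qquad g_2(g_1(z))\le\frac{C_1Kz}{1+(K-1)z}.
$$
By (4), each $g_i$ is operator monotone. Restricting the minimum in (4) to the range of $\Pi$ also gives $\Pi g_1(B)\Pi\preceq g_1(D')$. Therefore
$$\varphi_k(\Pi\varphi_\kappa(B)\Pi)\preceq g_2(\Pi\varphi_\kappa(B)\Pi)\preceq g_2(g_1(D')),$$
which proves (7).

Now let $\ell=I'_{M-1}$, and let $q_m,q'_m$ be the forms of Appendix B for $\mathbf I,\mathbf I'$. Apply (7) with
$$B=\varphi_\ell(\gamma H),\qquad\Pi=\Pi_{M-1},\qquad\kappa=I_{M-1}/\ell,\qquad k=I_{M-2}/I_{M-1}.$$
Dividing by $I_{M-2}=K\ell$ gives $q_{M-2}\le C_1\mathcal T_{I_{M-2}-\ell}\,q'_{M-1}$. Apply (5) at the remaining $M-3$ levels and compute as in (6). This yields $q_1\le C_{M-2}\,r^{\mathbf I}$, where
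$$
r^{\mathbf I}(x)=\min_{y\in\mathcal S_{M-1}}\Big\{q'_{M-1}(y)+\sum_{m\le M-2}\frac{\|Q_my\|^2}{I_m-\ell}+\frac{\|x-Py\|^2}{I_1-\ell}\Big\}.
$$
The left side of (5) similarly gives $q_1'\ge r^{\mathbf I'}$. Since $r^{\mathbf I'}\ge r^{\mathbf I}$, we conclude that $q_1\le C_{M-2}q_1'$, and hence $\tau'\le C_{M-2}\tau$. ∎

### E. Proof of Theorem 2: Lower Bounds

A *reduced system* consists of an orthogonal sum $\mathbb Re\oplus V_1\oplus\dots\oplus V_k$, with $\|e\|=1$, and an operator $0\preceq B\preceq\mathrm{Id}$ on it. Each round applies $\mathrm{Id}-B$ and then sets the scheduled blocks to zero. All blocks are reset at the end of a period, and $V_1$ is reset only then. A period therefore maps $e$ to $(1-\delta)e$. We call $\delta$ the *gap*.

**Lemma 2.** *Suppose that two schedules with the same period have gaps $\delta,\delta'>0$ in a reduced system. Then there are two-client instances with strongly convex global loss for which $\tau'/\tau$ is arbitrarily close to $\delta/\delta'$. In these instances, each block is aggregated exactly when it is reset in the reduced system.*

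Blocks with the same reset times may share a tier. A block reset in every round may be placed in the top tier.

*Proof.* The gaps are continuous in $B$, so we may assume $B\succ0$. Take the model space $\mathbb Re_0\oplus\mathbb Re_1\oplus\bigoplus_iV_i$, with $e_0$ in the top tier and $e_1,V_1$ in tier 1. The two clients use separate entities below the top.

For $0<\varepsilon<1$, identify $e$ with $\varepsilon e_0+\sqrt{1-\varepsilon^2}\,e_1$, and extend $B$ by zero on the remaining direction. Let $U$ fix $e_0$ and negate its orthogonal complement. Set
$$\gamma H_1=B,\qquad\gamma H_2=UBU .$$
Their kernels are distinct lines, so $H_1+H_2\succ0$.

States of the form $(y,Uy)$ keep this form. Split training replaces $y$ by $(\mathrm{Id}-B)y$, and aggregation sets the corresponding block of $y$ to zero. Start from $y=e_0$. The component $e_0-\varepsilon e$ is unchanged until the final aggregation, while $\varepsilon e$ follows the reduced system. Hence $e_0$ is an eigenvector of the period map, with eigenvalue $1-\varepsilon^2\delta$.

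At $\varepsilon=0$, the period map on the full model space fixes $e_0$ and is a strict contraction on $e_0^\perp$. By continuity of eigenvalues, $\rho=1-\varepsilon^2\delta$ for all small $\varepsilon>0$. Likewise, $\rho'=1-\varepsilon^2\delta'$. ∎

Fix $j\ge1$. We construct a reduced system with blocks $V_1,\dots,V_j,Z$. In the first schedule, $Z$ has the same interval as $V_j$. The second schedule differs only in resetting $Z$ in every round. We show that $\delta/\delta'$ can exceed any number below $C_j$.

This suffices for both parts. For (a) with $M\ge3$, take $j=M-2$ and let $Z$ be tier $M-1$. For (a) with $M=2$, take $\mathbf I'=\mathbf I$. For (b), take $j=M-1$ and move $Z$ from tier $M-1$ to the top.

*Step 1: A fast system in continuous time.* Let $x_i$ attain the maximum defining $C_{i+1}$. Put $p_0=\sigma_{j+1}=1$, and for $m=j,\dots,1$ put
$$p_m=x_{j-m}\sigma_{m+1},\qquad\sigma_m=\sigma_{m+1}+p_m .$$
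Let $W$ have orthonormal basis $v_0=e,v_1,\dots,v_j$, with $V_m=\mathbb Rv_m$. For an integer $K\ge2$, set
$$t_m=K^{j-m},\qquad a_m=\sqrt{p_m/t_m},\qquad a=\sum_{m=0}^ja_mv_m .$$
Run the flow $\exp(-t\,aa^{\top})$, resetting $V_m$ at the multiples of $t_m$. The period is $t_1$.

Let $a^{(m)}=\sum_{i\le m}a_iv_i$ and $\alpha_m=t_m\|a^{(m)}\|^2$. Then $\alpha_m\to p_m$ as $K\to\infty$. On $\mathrm{span}(v_0,\dots,v_m)$, evolution for time $t_m$ with the resets of $V_{m+1},\dots,V_j$ equals $\mathrm{Id}-t_mc_m\,a^{(m)}a^{(m)\top}$, where
$$
\alpha_jc_j=1-e^{-\alpha_j},\qquad\alpha_mc_m=1-\Big(1-\frac{\alpha_mc_{m+1}}K\Big)^K\quad(m<j).
$$
This follows by compressing the rank-one term and taking the $K$-th power at each level.

Since $p_m/\sigma_{m+1}=x_{j-m}$ and $\sigma_m/p_m=1+1/x_{j-m}$, downward induction and (2) give $\sigma_mc_m\to C_{j+1-m}$. The gap is
$$\delta_*=t_1c_1a_0^2=c_1/K .$$

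*Step 2: A slow system in continuous time.* Put
$$y=e-\frac{a_0}{\sigma_1}\sum_{m=1}^jt_ma_mv_m,$$
and write $y_m=\langle y,v_m\rangle$. Since $\sigma_1=1+\sum_{m\ge1}p_m$,
$$\langle a,y\rangle^2+\sum_{m\ge1}\frac{y_m^2}{t_m}=\frac{a_0^2}{\sigma_1}.$$
Let $\hat y=y/\|y\|$. Replace the unit-time flow by $\exp(-\langle a,\hat y\rangle^2)\,\hat y\hat y^{\top}$, keeping the same resets. The new gap $\delta'_*$ satisfies
$$
1-\delta'_*=\exp\big(-t_1\langle a,\hat y\rangle^2\big)\prod_{t=1}^{t_1}\Big(1-\sum_{m\ge1:\ t_m\mid t}\hat y_m^2\Big),
$$
where the last factor is $\langle e,\hat y\rangle^2$. As $\|y\|\ge1$,
$$
0<\delta'_*\le t_1\Big(\langle a,\hat y\rangle^2+\sum_{m\ge1}\frac{\hat y_m^2}{t_m}\Big)\le\frac1{K\sigma_1}.
$$
Thus $\delta_*/\delta_*'\ge\sigma_1c_1$, which tends to $C_j$.

*Step 3: One Hessian that produces both systems.* We use the following limit. Let $A_0\succeq0$ be fixed. Let $E\succeq0$ vary so that the projection onto its kernel tends to $\Pi$ and its least positive eigenvalue tends to infinity. Then
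$$
\exp(-A_0-E)\to\Pi\exp(-\Pi A_0\Pi)\Pi. \tag{8}
$$
Indeed, block inversion gives $(\mathrm{Id}+A_0+E)^{-1}\to\Pi(\mathrm{Id}+\Pi A_0\Pi)^{-1}\Pi$. Now apply the function $r\mapsto\exp(1-1/r)$, extended continuously by $0$ at $r=0$.

Let $Z$ be a copy of $W$, and let $Y=\mathrm{Id}-\hat y\hat y^{\top}$. Let $A$ be the operator on $W\oplus Z$ with quadratic form
$$\langle a,w\rangle^2+\|\Lambda Yw-\Lambda'z\|^2 .$$
For an integer $\ell\ge\|A\|$, take $B=A/\ell$ and give $V_m$ the interval $\ell t_m$. Consider the map induced on $W$ by $\ell$ rounds, before any $V_m$ is reset.

- If $Z$ is reset only after the $\ell$ rounds, this map tends to the compression of $\exp(-A)$ to $W$ as $\ell\to\infty$. For fixed $\Lambda$, that compression tends to $\exp(-aa^{\top})$ as $\Lambda'\to\infty$, by (8).
- If $Z$ is reset in every round, the map tends to $\exp(-aa^{\top}-\Lambda^2Y)$ as $\ell\to\infty$. This does not depend on $\Lambda'$. By (8), it tends to the map of Step 2 as $\Lambda\to\infty$.

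For fixed $K$, the gaps depend continuously on these maps. Choosing $K$, $\Lambda$, $\Lambda'$ and $\ell$ sufficiently large, in that order, completes the construction. ∎

### F. Proof of Theorem 3

Every elementary step is $u^+=(\mathrm{Id}-D)u$ with $D=\gamma H$ or $D=Q_m$. Since $0\preceq D^2\preceq D$, expanding the squares gives
$$
\langle u,Du\rangle\le\|u\|^2-\|u^+\|^2, \tag{9}
$$
$$
\|u^+-y\|^2\le\|u-y\|^2+\langle y,Dy\rangle\qquad\text{for all }y. \tag{10}
$$

*Lower bound.* Let $y$ attain the minimum in (1), and start from $u^0=Py$. Summing (10) gives
$$
\|Pu^t-u^0\|^2\le\|u^t-y\|^2\le t\gamma\langle y,Hy\rangle+\sum_m\Big(1+\frac t{I_m}\Big)\|Q_my\|^2\le(t+I_{\max})\lambda .
$$
At $t=t_{1/2}\ge I_{\max}$, the left side is at least $1/4$. Hence $1/\lambda\le8t_{1/2}$ and $\hat\tau\le9t_{1/2}$.

*Upper bound.* Let $T=2^p$ lie in $[480M^2\hat\tau,960M^2\hat\tau)$, so that $T\ge I_{\max}$. Put $\eta=(\|u^0\|^2-\|u^T\|^2)/T$.

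Bisect $[0,T]$ repeatedly, each time keeping the half on which $\|u^t\|^2$ drops less. This gives windows $W_p\supset\dots\supset W_0$, where $W_i$ has length $2^i$ and drop at most $2^i\eta$. Let $y$ be the state at the left end of $W_0$, and set
$$
G=\gamma\langle y,Hy\rangle+\sum_m\frac{\|Q_my\|^2}{I_m},\qquad\omega_i=2^{-i}\max_{t\in W_i}\|u^t-y\|^2 .
$$
By (9), $\gamma\langle y,Hy\rangle\le\eta$. If tier $m$ is aggregated in $W_i$, then $Q_mu^t=0$ for some $t\in W_i$, so
$$\|Q_my\|^2\le2^i\omega_i. \tag{11}$$
Tier $m$ is aggregated at most $2^i/I_m+1$ times in $W_i$. By (11), the sum of $\langle y,Dy\rangle$ over the steps of $W_i$ is therefore at most $2^i(G+(M-1)\omega_i)$.

For $t\in W_i$, write
$$\|u^t-y\|^2=\|u^t\|^2-\|y\|^2-2\langle u^t-y,y\rangle .$$
Up to sign, the last inner product is a sum of terms $\langle Du,y\rangle$ over steps of $W_i$. The Cauchy–Schwarz inequality and (9) give
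$$
\omega_i\le\eta+2\sqrt{\eta\,(G+(M-1)\omega_i)}\le\eta+2\sqrt{\eta G}+2(M-1)\eta+\frac{\omega_i}2 .
$$
Thus $\omega_i\le4M\eta+4\sqrt{\eta G}$.

For each $m$, choose $i$ with $I_m\le2^i<2I_m$. Then (11) applies and gives $\|Q_my\|^2/I_m\le2\omega_i$. Summing over $m$,
$$G\le8M^2\eta+8M\sqrt{\eta G}\le40M^2\eta+G/2,$$
so $G\le80M^2\eta$.

Since $Q_my=0$ whenever $I_m=1$, we have $\mathcal E(y)\le2G$. By (1),
$$
\|u^T\|^2\le\|y\|^2=\|Py\|^2+\sum_m\|Q_my\|^2\le\hat\tau\,\mathcal E(y)\le160M^2\hat\tau\eta\le\tfrac13\big(\|u^0\|^2-\|u^T\|^2\big).
$$
Hence $\|u^T\|\le\frac12\|u^0\|$. The last assertion follows because $\hat\tau$ is nondecreasing in every $I_m$. ∎

### G. Proof of Theorem 4

*Two tiers.* Let $A(t)=P(\mathrm{Id}-\gamma H)^tP$. Jensen's inequality for the spectral measure of a unit consensus vector gives $\|A(t)\|\le\|A(T)\|^{t/T}$ for $t\le T$. If the period is divided into intervals of lengths $t_i$, the new period map has norm at most $\prod_i\|A(t_i)\|\le\|A(T)\|=\rho$.

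*Three tiers.* We use a reduced system with $V_1=\mathbb Rv$, and put $W=\mathrm{span}(e,v)$. Fix an integer $r\ge2$, and set $\theta=\pi/(2r)$. For $1\le i\le r$, let
$$w_i=\cos(i\theta)\,e+\sin(i\theta)\,v,$$
and let $z_i\in W$ be a unit vector orthogonal to $w_i$. Note that $z_r=\pm e$. For an integer $K\ge2$, put
$$p_i=\tfrac12K^{2(i-r)},\qquad k_i=K^{2(r-i)+1},\qquad t_i=K^{2ri}.$$

The Gram matrix $\Gamma$ of the vectors $\sqrt{p_i}z_i$ has trace less than one. Hence $\mathrm{Id}-\Gamma$ is the Gram matrix of $r$ vectors in $V_2=\mathbb R^r$. Adding the two families gives orthonormal vectors $b_i\in W\oplus V_2$ whose projections onto $W$ are $\sqrt{p_i}z_i$.

Set $B=\sum_it_i^{-1}b_ib_i^{\top}$. Running $t$ rounds and then resetting $V_2$ acts on $W$ as
$$
A(t)=\mathrm{Id}-\sum_hp_h\big(1-(1-1/t_h)^t\big)z_hz_h^{\top}.
$$
Consider $A(t_i)$ as $K\to\infty$.

- For $h<i$, the $h$-th coefficient is at most $p_h=o(1/k_i)$.
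- For $h>i$, it is at most $t_i/t_h=o(1/k_i)$.
- For $h=i$, it lies in $[p_i/2,p_i]$, and $k_ip_i=K/2\to\infty$.

Contractions satisfy $\|X^k-Y^k\|\le k\|X-Y\|$, so $A(t_i)^{k_i}\to w_iw_i^{\top}$.

Let phase $i$ consist of $k_i$ consecutive tier-2 intervals of length $t_i$. Let one period consist of the phases $1,2,\dots,r,\dots,2,1$, and let $T$ be its length. Its gap satisfies
$$\delta'\to1-\cos^{2r}\theta\le\frac{\pi^2}{4r}.$$
Without the intermediate resets, the gap satisfies
$$\delta=1-\langle e,A(T)e\rangle\ge p_r\big(1-(1-1/t_r)^T\big)\to\tfrac12,$$
because $T\ge Kt_r$. Hence $\liminf_{K\to\infty}\delta/\delta'\ge2r/\pi^2$. Since $r$ is arbitrary, Lemma 2 completes the proof. ∎

### H. Proof of Proposition 1

Take a feasible schedule for $\mathcal P$, with $\tilde R$ rounds and aggregation counts $\tilde\nu_m$. Given $y\in\mathcal S$, start from $Py$, and let $u$ be the state just before the final aggregations. Feasibility gives $\|Pu\|\le\frac12\|Py\|$. Summing (10),
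$$
\tfrac14\|Py\|^2\le\|u-y\|^2\le\|Py-y\|^2+\tilde R\gamma\langle y,Hy\rangle+\sum_m(\tilde\nu_m-1)\|Q_my\|^2 .
$$
Since $\|Py-y\|^2=\sum_m\|Q_my\|^2$, the point $(4\tilde R,4\tilde\nu)$ is feasible for $\mathcal P'$. The latency is therefore at least $V/4$.

For the rounded intervals, $I_m\le R/\nu_m<2I_m$ and $I_{\max}\le R$. The matrix constraint gives $R\,\mathcal E(y)\ge\|Py\|^2$, so $\hat\tau\le I_{\max}+R$. Powers of two are nested after relabeling, and Theorem 1 gives
$$\rho\le(1+I_{\max}/R)^{-1}.$$
By Bernoulli's inequality, $\rho^{\lceil R/I_{\max}\rceil}\le\frac12$. The run has at most $2R$ rounds and at most $2R/I_m<4\nu_m$ aggregations of tier $m$. Its latency is at most $4V$. ∎
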